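# A Trichotomy for Schemata of Formulae with Comparisons over Free Datatypes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schemata are infinite families of formulae defined by recursion on a datatype. Echenim and Peltier reduced them to finite disjunctions of base formulae, provided that no base formula compares the data attached to two different terms. This excludes properties such as sortedness. We remove the restriction and determine exactly when a computable finite unfolding of every schema suffices, for all free recursive datatypes and all recursively axiomatized first-order theories. Datatypes fall into three classes. For a decidable ω-categorical theory with infinite models, satisfiability is always decidable on the first class (e.g. lists of elements) and never on the third (e.g. binary trees). On the second (e.g. lists of natural numbers), it is decidable if and only if the theory does not have Shelah's strict order property. Over an infinite set with equality, satisfiability on $k$-fold nested lists of natural numbers is $k$-NEXPTIME-complete.

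## 1 Introduction

This paper asks which base theories tolerate inductive definitions that compare a term with its subterms. Consider the following definition on the natural numbers, where $\delta$ is an uninterpreted function into $(\mathbb Q,<)$:
$$d_0\to\top\qquad\qquad d_{\mathrm{succ}(x)}\to d_x\wedge\delta(x)<\delta(\mathrm{succ}(x)).$$
The atom $d_N$ states that $\delta(0),\dots,\delta(N)$ is sorted. Refuting $d_N\wedge\delta(N)<\delta(0)$ for all $N$ calls for induction.

Echenim and Peltier [9] gave a general way of automating induction of this kind. Their procedure turns a schema over an inductive structure into a finite disjunction of base formulae, so that decidability and completeness are inherited from the base language. However, each base formula may mention only one term of the structure. The definition above is thus out of reach, and sortedness is the example given in [9] of a property that the restriction forbids. Even copying a value from a child to its parent is forbidden.

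The difficulty comes from sharing. Since $\delta$ is a function, it returns the same value at every occurrence of a term. Suppose that the signature also contains lists of natural numbers. The atom $d_N$ makes $\delta$ injective on $\{0,\dots,N\}$, so a rule on lists can store $\delta(x)$ and use it later as a pointer to $x$. This is enough to simulate counters. With equality alone, the same definition no longer forces injectivity. The question is whether a more elaborate one does.

The answer depends on both the datatype and the theory. We divide the signatures of free recursive datatypes into three syntactic classes, called *flat*, *nested* and *wild*. For each class, we characterize the recursively axiomatized theories over which every schema is equivalent to a computable finite unfolding of itself:

| Signature | Examples | Necessary and sufficient condition on the theory |
|---|---|---|
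| flat | natural numbers, lists of elements | bounded diameter |
| nested | lists of natural numbers, lists of lists of bit strings | bounded diameter and no strict order property |
| wild | binary trees, lists of lists of elements | no infinite model |

*Bounded diameter* means that shortest paths in definable graphs have bounded length. It holds in every ω-categorical theory. The *strict order property* [14] means that some definable partial order has an infinite chain.

For decidable theories of bounded diameter, the table also gives the exact frontier of decidability. Beyond it, no complete refutation procedure of any kind exists. Thus, for these theories and for nested signatures, the ability to express sortedness is the only obstacle to automation. On binary trees, equality is already fatal.

The main work is the positive result for nested signatures. A model may contain unboundedly many inner lists, which share suffixes and carry unboundedly many data values. We show that they can be summarized by a bounded number of individual terms, together with a definable set of descriptions each of which can be realized by arbitrarily many terms. This summary grows by one exponential per level of nesting, and we prove that such a cost is unavoidable.

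### Related Work

The closest work is [9], whose syntax we follow. Its theorem applies to arbitrary base languages and to some non-free constructors, but without comparisons. Over the natural numbers, propositional schemata are studied in [1], and schemata of first-order clauses in [2], where general incompleteness is noted. Schemata comparing consecutive indices are treated in [3], under conditions on the theory.

Register automata [11] and their extensions have decidable emptiness problems over many data domains. This is true of pushdown systems over ω-categorical structures with a decidable theory [6], and of constraint automata on trees, even with ordered data [7,8]. Our flat case rests on the usual path-shortening argument for such automata. Those automata, however, label *positions*, so two occurrences of a subtree are independent. The two other cases of the trichotomy arise because an uninterpreted function labels *terms*.

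Finite automata that label terms were introduced by Charatonik [5], who proved that their emptiness problem is NP-complete. The case of theories without infinite models is essentially contained in [5,9]. We include a short proof, which adapts the well-quasi-order argument of [9]. We know of no earlier classification for such automata over infinite data.

Iteration over uninterpreted functions is known to be undecidable [12]; see [10] for recent results on finitely generated families of formulae. The easier half of our wild case is an instance of this phenomenon. Bounded fixed-point iterations are related to the strict order property in [4], for questions of expressive power. Our complexity lower bound uses the yardstick method of Stockmeyer [15].

The proofs are given in the Appendix.

## 2 A Logic for Schemata with Comparisons

Throughout, $T$ is a consistent, recursively axiomatized first-order theory with equality, on a single sort $\mathtt{elem}$. It need not be complete. The formulae of its language are the *base formulae*.

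A *signature* $\Sigma$ consists of a finite set $\mathcal I$ of *inductive sorts* and finitely many *constructors* $f:s_1\times\dots\times s_n\to s$, with $s\in\mathcal I$ and $s_i\in\mathcal I\cup\{\mathtt{elem}\}$. Given $M\models T$, the *values* of an inductive sort are the finite terms of that sort built from constructors and elements of $M$. Constructors are free, and every sort is assumed to have a value.

Let $\preceq$ be the least preorder on $\mathcal I$ such that $s_i\preceq s$ for every constructor as above and every inductive $s_i$. Its equivalence classes are the *strata*. Position $i$ of $f$ is *recursive* if $s_i$ lies in the stratum of $s$. We always assume that some constructor has a recursive position.

**Definition 1.** An inductive sort is a *side sort* if it is the sort of a position $j$ of a constructor that has a recursive position $i\neq j$. An inductive sort $s$ is *lower* if $s\preceq s'$ for some side sort $s'$, and *upper* otherwise. The signature is:

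- *wild* if some constructor has two recursive positions, or some constructor of a lower sort has an argument of sort $\mathtt{elem}$;
- *nested* if it is not wild and some constructor of a lower sort has a recursive position;
- *flat* otherwise.

*Example 1.* Lists of elements have no side sort, so they are flat. For lists of natural numbers, $\mathtt{nat}$ is a side sort and the signature is nested. For lists of lists of elements, the inner lists form a side sort that contains elements, so the signature is wild.

A schema uses finitely many symbols of the following kinds, where $s$ ranges over $\mathcal I$:

- *constants* $\bar c$ of sort $\mathtt{elem}$, and *parameters* $A:s$;
- uninterpreted *attributes* $\delta:s\to\mathtt{elem}$, and uninterpreted unary *predicates* on $s$;
- unary *defined symbols* on $s$, ordered by a strict order $<$.

**Definition 2.** Let $X$ be a finite set of terms. A *constraint* over $X$ is a Boolean combination of:

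- atoms $p(t)$, where $p$ is a predicate and $t\in X$;
- base formulae whose free variables are replaced by constants, by members of $X$ of sort $\mathtt{elem}$, or by terms $\delta(t)$ with $t\in X$.

A *local formula* over $X$ is a Boolean combination of constraints over $X$, defined atoms $d_t$ with $t\in X$, and equations between variables or parameters in $X$.

A *schema* consists of a *goal*, which is a local formula over the parameters, and of one *rule*
$$d_{f(x_1,\dots,x_n)}\to\phi$$
for each defined symbol $d$ and each constructor $f$ of its sort. Here the $x_i$ are distinct variables and $\phi$ is a local formula over $\{x_1,\dots,x_n,f(\bar x)\}$. An atom $d'_{f(\bar x)}$ may occur in $\phi$ only if $d'<d$.

In contrast with [9], one base formula may thus mention several members of $X$.

An *interpretation over* $(M,\bar c)$ consists of a model $M\models T$, elements $\bar c$ interpreting the constants, and arbitrary interpretations of the parameters, attributes and predicates. The rules then determine the defined symbols. The interpretation is a *model* of the schema if the goal holds. Its *size* is the number of distinct values that occur as subterms of the values of the parameters.

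*Example 2.* On lists of natural numbers, take $e_{\mathrm{nil}}\to\top$ and
$$e_{\mathrm{cons}(x,y)}\to e_y\wedge\gamma(\mathrm{cons}(x,y))=\delta(x)\wedge\delta(x)\neq\gamma(y).$$
Then $e_A$ implies that adjacent entries of $A$ have different colours under $\delta$. A number that occurs twice in $A$ has the same colour both times.

A base formula $\theta(\bar x,\bar y,\bar z)$ with $|\bar x|=|\bar y|=k$ defines a directed graph on $M^k$ for each $M\models T$ and each value of $\bar z$. We call these graphs the *$\theta$-graphs*.

**Definition 3.** $T$ has *bounded diameter* if for every $\theta$ there is a number $D$ such that, in all $\theta$-graphs, all shortest paths have length at most $D$. It has the *strict order property* (SOP) if, for some $\theta$, some $\theta$-graph is a strict partial order with an infinite chain.

*Example 3.* An ω-categorical theory has finitely many formulae in $\bar x,\bar y,\bar z$ up to equivalence, by the Ryll-Nardzewski theorem. The formulae "the distance is at most $n$" therefore stabilize, and the diameter is bounded. Standard ω-categorical theories without the SOP are those of infinite sets, of the random graph, and of infinite vector spaces over a fixed finite field. Dense linear orders and atomless Boolean algebras have the SOP.

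## 3 Reduction Procedure

Fix a schema $S$ and a pair $(M,\bar c)$. We add a new upper sort with a single constructor $\mathrm{top}$, whose arguments stand for the parameters. This does not change the class of $\Sigma$.

A *label* of sort $s$ assigns an element of $M$ to each attribute on $s$, and a truth value to each predicate and defined symbol on $s$. Labels of different sorts are distinct. The set $Q$ of labels is a finite disjoint union of powers of $M$. A relation on $Q$ is *definable* if its restriction to each product of components is definable.

Let $U$ be a set with a labelling $\ell:U\to Q$. A *cell* over $U$ is a well-sorted expression $f(u_1,\dots,u_n)$ with $u_i\in U\cup M$. A label $q$ of the sort of $f$ is *admissible* for this cell if it gives each defined symbol the truth value of the right-hand side of its rule for $f$. That right-hand side is evaluated with $u_i$ for $x_i$, and with $q$ as the label of $f(\bar x)$. For a cell of $\mathrm{top}$, admissibility means that the goal holds.

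Once $f$ and the equalities between the inductive arguments are fixed, admissibility is a definable condition on the labels and elements involved.

**Definition 4.** A *run* is a finite labelled set $R$ of *nodes*, each of which is assigned a cell over $R$ for which its label is admissible. The argument relation must be acyclic, and distinct nodes must have distinct cells. The run is *accepting* if some node has constructor $\mathrm{top}$.

**Proposition 1.** *$S$ has a model of size at most $n$ over $(M,\bar c)$ iff it has an accepting run with at most $n+1$ nodes. From $S$ and $n$ one can compute a finite disjunction $S_n(\bar z)$ of base formulae such that this holds iff $M\models S_n(\bar c)$.*

**Definition 5.** The pair $(\Sigma,T)$ is *reducible* if from every schema $S$ one can compute a number $n$ such that, for all $M\models T$ and all $\bar c$, the schema has a model over $(M,\bar c)$ iff $M\models S_n(\bar c)$.

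The procedure computes $n$ and submits $S_n$ to a prover for $T$. For signatures that are not wild, the computation of $n$ relies on the following notion.

**Definition 6.** A *stock* is a labelled set $U=F\uplus(W\times\mathbb N)$, where $F$ is finite, $W\subseteq Q$, and $(q,i)$ has label $q$. Let $\beta:\mathbb N\to\mathbb N$ be nondecreasing. The stock is *$\beta$-realizable* if every finite $X\subseteq U$ embeds into a run with at most $\beta(|X|)$ nodes. An *embedding* is a label-preserving injection.

The procedure treats the lower strata from the bottom up. For each of them, it lists the finitely many possible descriptions of a stock that summarizes a run on the strata treated so far. It obtains from the base prover two bounds on the graph of transitions between labels. One bounds the diameter, and the other bounds the number of strongly connected components along a path. The upper part of a run is then shortened using a diameter bound alone.

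*Example 4.* A stock cannot simply contain all reachable labels. On $\mathtt{nat}$, suppose that a label $q$ may be followed by $q$, $q_1$ or $q_2$, and that each $q_i$ may only be followed by itself. If $0$ must have label $q$, then a run can contain $q_1$ or $q_2$ but not both, because a number has only one successor. If $q_1$ and $q_2$ are instead produced from $q$ by a second unary constructor, then a run can contain arbitrarily many copies of both.

## 4 Properties of the Reduction

We first state when the procedure succeeds.

**Theorem 1.** *The pair $(\Sigma,T)$ is reducible in each of the following cases:*

1. *$\Sigma$ is flat and $T$ has bounded diameter;*
2. *$\Sigma$ is nested, and $T$ has bounded diameter and does not have the SOP;*
3. *$T$ has no infinite model.*

None of these conditions can be weakened.

**Theorem 2.** *If $T$ does not have bounded diameter, then $(\Sigma,T)$ is not reducible. Suppose next that $\Sigma$ is nested and $T$ has the SOP, or that $\Sigma$ is wild and $T$ has an infinite model. Then $(\Sigma,T)$ is not reducible and satisfiability of schemata is $\Sigma^0_1$-hard. In the wild case, the only base formulae needed are equations between variables.*

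Theorems 1 and 2 prove the table of the Introduction. In the reducible cases, $S$ is unsatisfiable iff $T\vdash\neg\exists\bar z\,S_n$ for the computed $n$, so unsatisfiability is semi-decidable. If $T$ is decidable, this test is a decision procedure. For decidable $T$, satisfiability is moreover always in $\Sigma^0_1$, by Proposition 1. We obtain:

**Corollary 1.** *Let $T$ be a decidable theory of bounded diameter that has an infinite model. Satisfiability of schemata is decidable if $\Sigma$ is flat, or if $\Sigma$ is nested and $T$ does not have the SOP. In all other cases it is $\Sigma^0_1$-complete, and the unsatisfiable schemata are not recursively enumerable.*

We finally measure the cost of nesting. Let $\mathrm{List}_k$ be the signature with sorts $s_0,\dots,s_k$, where $s_0=\mathtt{nat}$ and $s_{i+1}$ is the sort of lists over $s_i$. It is nested for $k\ge1$.

**Theorem 3.** *Let $k\geq1$. Satisfiability of schemata over $\mathrm{List}_k$ is $k$-NEXPTIME-hard whenever $T$ has an infinite model. It is $k$-NEXPTIME-complete when $T$ is the theory of infinite sets.*

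## 5 Conclusion

For free datatypes, we have determined when schemata with arbitrary local comparisons can be effectively replaced by finite unfoldings. For decidable theories of bounded diameter, this method succeeds whenever any complete refutation procedure exists.

Two questions are left open. For theories of unbounded diameter, we have not classified decidability on flat signatures, nor on nested signatures in the absence of the SOP. We have also not treated the non-free constructors allowed in [9].

## Appendix A. Proof of Proposition 1

In a model, the subterms of $\mathrm{top}(A_1,\dots,A_m)$, with their labels, form an accepting run.

Conversely, each node of a run denotes a value. Since distinct nodes have distinct cells, an induction shows that they denote distinct values. We interpret attributes and predicates on these values according to the labels, and arbitrarily elsewhere. By induction on values and on the order $<$, the defined symbols have the truth values recorded in the labels. The arguments of a $\mathrm{top}$ node then satisfy the goal.

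There are finitely many ways to choose the nodes, constructors, inductive arguments and truth values of an accepting run with at most $n+1$ nodes. Each choice gives one disjunct of $S_n$. This disjunct quantifies existentially over the attribute values and element arguments, and asserts that the labels are admissible and the cells distinct. ∎

## Appendix B. Proof of Theorem 1

A quantity is *bounded* if it is at most a number computable from $S$, independently of $M$, $\bar c$ and the run considered. A relation is *uniformly definable* if it is defined, with parameters from $M$, by formulae taken from a finite set computable from $S$. Let $r\ge1$ bound the arities of the constructors, including $\mathrm{top}$. By *component* we mean strongly connected component.

**Lemma 1.** *Let $T$ have bounded diameter, and let $G$ be a uniformly definable directed graph on $Q\uplus\{\bot\}$. The shortest paths of $G$ have bounded length. If $T$ does not have the SOP, the number of components met by a path of $G$ is also bounded.*

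*Proof.* The case $|M|=1$ is trivial. Otherwise there is a definable surjection from a power of $M$ onto $Q\uplus\{\bot\}$, in which the finite information is encoded by equalities between extra coordinates. Pull $G$ back along this surjection. Paths of positive length lift with arbitrary choices of endpoints, so Definition 3 gives a bound $D$, valid for all values of the parameters.

Write $q\sqsubset q'$ if $q'$ is reachable from $q$ within $D$ steps but not conversely. This relation and its pullback are definable strict partial orders. If their chains had unbounded length as $M$ and the parameters vary, compactness would give the SOP. Without the SOP, there is therefore a bound $H$ on the size of chains, and hence on the number of components along a path.

The correctness of a given $D$, and then of a given $H$, is expressed by a first-order sentence. Both numbers can be found by enumerating the theorems of $T$. ∎

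**Lemma 2.** *In cases 1 and 2 of Theorem 1, one can compute from $S$ a recursive function $\beta$ with the following property. For every run $R$, the nodes of $R$ of lower sorts embed into a $\beta$-realizable stock $F\uplus(W\times\mathbb N)$, where $|F|$ is bounded and $W$ is uniformly definable. The stock and the realizing runs use only lower sorts.*

*Proof.* We prove the statement for downward closed sets $J$ of lower sorts, adding one stratum at a time. For $J=\emptyset$, take the empty stock.

Suppose that $U=F\uplus(W\times\mathbb N)$ and $\beta$ have been obtained for $J$. We identify the nodes of $R$ with sorts in $J$ with their images in $U$. Let $K$ be a minimal lower stratum outside $J$. As $\Sigma$ is not wild, each constructor of a sort in $K$ has at most one recursive position, and all its other arguments have sorts in $J$.

*Step 1: trees and slots.* A *slot* is such a constructor, together with arguments from $U$ for its non-recursive positions. It is *generic* if one of these arguments lies in $W\times\mathbb N$. The number $b$ of non-generic slots is bounded.

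Introduce a node $\bot$ with label $\bot$, which serves as the recursive argument of the constructors that have none. Write $q\xrightarrow{\sigma}q'$ if $q'$ is admissible for the cell obtained by applying the slot $\sigma$ to a node labelled $q$. Let $G$ be the union of these relations.

The graph $G$ is uniformly definable. Indeed, the relation $\xrightarrow{\sigma}$ depends only on the constructor, the arguments taken from $F$, the labels of the other arguments, and the equalities between the latter. Every equality pattern compatible with these labels is available in $W\times\mathbb N$. For the same reason, the following relation in $q,q',q''$ is uniformly definable: there are *distinct* slots $\sigma,\sigma'$ with $q\xrightarrow{\sigma}q'$ and $q\xrightarrow{\sigma'}q''$.

Let $D$ and $H$ be the two bounds of Lemma 1 for $G$. In the flat case all edges leave $\bot$, so we can take $H=2$ without any assumption on the SOP.

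A *$K$-tree* is a finite labelled tree with root $\bot$ whose edges carry slots, subject to two conditions:

- an edge from $v$ to $v'$ carrying $\sigma$ satisfies $\ell(v)\xrightarrow{\sigma}\ell(v')$;
- the edges leaving any one node carry distinct slots.

The nodes of $R$ with sorts in $K$, together with $\bot$, form a $K$-tree. Each node is a successor of its recursive argument.

*Step 2: a bounded skeleton.* For a node $u$ of this tree, let $C(u)$ be the component of $\ell(u)$ in $G$. We define *entries* recursively, starting with $\bot$. From an entry $u$, choose a maximal path of the tree whose labels stay in $C(u)$. Call it the *segment* of $u$, and let $u^*$ be its last node. The successors of $u^*$ along non-generic slots are new entries.

By maximality, the labels of these new entries lie outside $C(u)$. The recursion thus has at most $H$ levels, and the number of entries is $e\le(b+1)^H$.

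Let $F'$ consist of the nodes $u$ and $u^*$, for all entries $u\neq\bot$. Call an entry *elastic* if $u^*\ne u$. In that case $C(u)$ contains an edge. Any vertex of $C(u)$ can then be joined to any other, or to itself, by a walk of length between $1$ and $D+1$.

A label $q_1$ is a *seed* if one of the following holds:

- **(a)** $\ell(u^*)\xrightarrow{\sigma}q_1$, for an entry $u$ and a generic slot $\sigma$;
- **(b)** $q_0\xrightarrow{\sigma}q_1$ and $q_0\xrightarrow{\sigma'}q_2$, for an elastic entry $u$, labels $q_0,q_2\in C(u)$ and distinct slots $\sigma,\sigma'$.

Let $W'$ consist of the seeds, the labels reachable from them in $G$, and the labels in $C(u)$ for elastic $u$. Reachability is reachability within $D$ steps, so $W'$ is uniformly definable, with the labels of $F'$ as additional parameters. The new stock is
$$U'=(F\cup F')\uplus\big((W\cup W')\times\mathbb N\big).$$

*Step 3: the embedding.* It suffices to show that every node $v\notin F'\cup\{\bot\}$ of the tree has its label in $W'$. Let $u$ be the last entry on the path from $\bot$ to $v$. There are three cases.

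- The node $v$ lies on the segment of $u$. Then $u$ is elastic and $\ell(v)\in C(u)$.
- The path leaves the segment at $u^*$. By the choice of $u$, its next slot is generic. So the path meets a seed of type (a).
- The path leaves the segment before $u^*$. Its next slot differs from the slot that continues the segment. So the path meets a seed of type (b).

*Step 4: realizability.* Let $X\subseteq U'$ have $m$ elements, and call the members of $X\cap(W'\times\mathbb N)$ *requests*. For each request, fix one reason why its label $q$ belongs to $W'$. This reason involves one entry.

We build a new $K$-tree. Keep $\bot$, the nodes of $F'$, and the edges that lead to entries. Replace the segment of each elastic entry $u$ by a new path from $u$ to $u^*$. This path serves, one after the other, the requests attached to $u$ that are not of type (a):

- If the reason is $q\in C(u)$, extend the path by between $1$ and $D+1$ edges to a node labelled $q$. Assign that node to the request.
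- If the reason is of type (b), extend the path in the same way to a node $w$ labelled $q_0$, and continue it by the edge $q_0\xrightarrow{\sigma'}q_2$. Attach to $w$ a new branch that starts with $q_0\xrightarrow{\sigma}q_1$ and then follows a shortest path to $q$. Assign its last node to the request.

End the path by between $1$ and $D+1$ further edges that lead to $u^*$.

For each request of type (a), attach to $u^*$ a new branch that goes to $q_1$ and then along a shortest path to $q$. Assign its last node to the request. The first slot of the branch is obtained from $\sigma$ by injectively renaming its arguments in $W\times\mathbb N$ to unused members with the same labels. Since $\sigma$ is generic, this slot is new.

The result is a $K$-tree. A branching node $w$ has only the two distinct slots $\sigma,\sigma'$. A node $u^*$ has its original non-generic slots and pairwise distinct generic ones. Every other node has at most one successor. The requests are assigned to distinct nodes outside $F'$.

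Each entry contributes at most $D+2$ nodes and each request at most $2D+3$. So the tree has at most
$$N=(e+m)(2D+3)$$
nodes.

Let $Y$ consist of $X\cap U$ and the arguments of all slots of the tree. Then $|Y|\le m+rN$. Embed $Y$ into a run over $J$ with at most $\beta(m+rN)$ nodes, and add the nodes of the tree other than $\bot$. The embedding preserves labels and is injective, so labels remain admissible and cells remain distinct. We obtain a run into which $X$ embeds. Hence $U'$ is $\beta'$-realizable, where
$$\beta'(m)=N+\beta(m+rN).\tag{1}$$
This completes the induction. ∎

### Main proof

**Cases 1 and 2.** Consider an accepting run, restricted to the nodes below one $\mathrm{top}$ node, the *root*. Embed its lower nodes into a stock $U$ by Lemma 2.

Form the directed multigraph on the upper nodes that has an edge from each node to each of its upper arguments. Call an upper node a *joint* if its constructor has no recursive position. Any other upper node has exactly one outgoing edge, because its remaining inductive arguments have side sorts. Starting from an edge that leaves a joint, the next joint has a strictly smaller stratum. So the number of joints is $j\le(r+1)^{|\mathcal I|}$.

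If there are $n$ upper nodes, there are at most $n+(r-1)j$ edges. All nodes except the root have positive in-degree. It follows that at most $2rj$ edges enter nodes of in-degree at least two. Call a node *special* if it is a joint, or an endpoint of one of these edges, or an endpoint of an edge that leaves a joint. There are at most $6rj$ special nodes.

The other upper nodes are the interior nodes of paths
$$v\to w_1\to\dots\to w_l\to u\qquad(l\ge1)$$
between special nodes. Since $w_1$ and $w_l$ are not special, $v$ is not a joint and $u$ has in-degree one. In particular, there are at most $6rj$ such paths.

Define a graph on upper labels as follows. There is an edge from $q$ to $q'$ if $q'$ is admissible for a cell whose recursive argument has label $q$ and whose other arguments lie in $U\cup M$. This graph is uniformly definable. Let $D$ be its diameter bound from Lemma 1.

Each path above gives a walk of positive length from $\ell(u)$ to $\ell(v)$ in this graph. Replace it by one of length between $1$ and $D+1$, using new interior nodes and changing the cell of $v$ accordingly. The recursive argument of each new or changed cell is an argument of no other node. Hence cells remain distinct. Acyclicity is also preserved.

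There are now at most $N_0=6rj(D+1)$ upper nodes, and their cells mention at most $rN_0$ members of $U$. Realizing these members yields an accepting run with at most
$$N_0+\beta(rN_0)\tag{2}$$
nodes, over the same $(M,\bar c)$. This number is bounded, and Proposition 1 concludes.

**Case 3.** By compactness, $T$ proves a bound on the size of its models, and we can find one by enumerating its theorems. So $|Q|$ is at most a computable number $\kappa$.

The *height* of a node is one more than the largest height of its inductive arguments, with $\max\emptyset=0$. Take an accepting run whose root has minimal height $h$, restricted to the nodes below the root. For $1\le i<h$, let $X_i$ be the set of nodes of height at most $i$ that are arguments of nodes of height greater than $i$. Let $v_i\in\mathbb N^{2\kappa}$ count the nodes of $X_i$ by label, separating those of height $i$ from the others.

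Suppose that $i<j$ and $v_j\le v_i$ componentwise. Then $X_j$ embeds into $X_i$ in such a way that nodes of height $j$ go to nodes of height $i$. Delete the nodes of heights $i+1,\dots,j$, and redirect along this embedding the arguments in $X_j$ of the nodes of height greater than $j$.

By induction, each node of height $k>j$ now has height $k-(j-i)>i$. Its cell therefore differs from those of the nodes of height at most $i$. The cells of these nodes also remain pairwise distinct, by injectivity. We obtain an accepting run of smaller height, a contradiction.

Thus no vector in the sequence $v_{h-1},v_{h-2},\dots,v_1$ is below a later one. The $n$-th vector has sum at most $(r+1)^n$, since the nodes of $X_{h-n}$ are within distance $n$ of the root. The sequences with these two properties form a finitely branching tree. It has no infinite branch by Dickson's lemma, so it is finite by König's lemma and can be computed. This bounds $h$, and the run has at most $(r+1)^h$ nodes. ∎

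## Appendix C. Proof of Theorem 2

We first introduce a convenient way to write schemata. Fix a constant $c$. A *pattern* is a term of an inductive sort built from constructors, variables and $c$, which is not a variable and has no repeated variable. Every inductive sort has a variable-free pattern.

A *clause* has the form
$$d(\pi)\Leftarrow d^1(x_1)\wedge\dots\wedge d^m(x_m)\wedge\eta,$$
where $\pi$ is a pattern, the $x_i$ are variables of $\pi$, and $\eta$ is a constraint over $\pi$ and its variables. In $\eta$ we abbreviate $\delta(\pi)$ to $\delta$. A value satisfies $d$ iff it matches the pattern of a clause for $d$ whose body then holds.

A *system* is a finite set of clauses with a goal, which is a conjunction of defined atoms and constraints over the parameters.

**Lemma 3.** *A system can be translated in polynomial time into a schema with the same parameters. Every model of the schema is a model of the system, and every model of the system expands to a model of the schema. The only base formulae added are equations.*

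*Proof.* For each occurrence of a proper subpattern $\pi'$ in a clause, introduce a defined symbol. Introduce also fresh attributes and predicates on the sort of $\pi'$. They hold copies of the element variables of $\pi'$, and of the attributes and predicates of its inductive variables.

The rules for the new symbol are false except at the head constructor of $\pi'$. There the rule requires:

- the symbols of the immediate subpatterns;
- the body atoms on the arguments that are variables;
- equality with $c$ for the arguments that are $c$;
- agreement of the copies with the data available at the arguments.

The rule for an original symbol $d$ at $f$ is a disjunction over the clauses for $d$ with head constructor $f$. Each disjunct imposes the first three requirements and $\eta$, evaluated on the copies.

By induction on values, $d$ in the schema implies $d$ in the system. This gives the first claim, as defined atoms occur positively in the goal. Conversely, a value matches $\pi'$ in at most one way, since constructors are free. So all copies can be given their intended values simultaneously, and the two meanings of $d$ then coincide. ∎

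Fix a side sort $s'$. A *reader* is a nondeterministic program with finitely many control states and registers over $M$. A transition may *fetch* a value $t$ of a sort $s''\preceq s'$ that satisfies a specified defined symbol. The transition is guarded by a constraint on the old registers, the new registers, and the attributes and predicates of $t$.

**Lemma 4.** *Given a system and a reader, one can extend the system in polynomial time so that the following holds. A model of the original system expands to a model of the extension iff the reader has an accepting computation in it. A model of the extension of size $n$ yields an accepting computation of at most $n$ steps.*

*Proof.* Let $f$, of result sort $s$, witness that $s'$ is a side sort. At its recursive position, put a variable or pattern whose only variable is $y:s$. At the position of sort $s'$, put one whose only variable is $x:s''$. Fill the other positions without variables. This gives a pattern $\Lambda[y,x]$ of sort $s$ for each $s''\preceq s'$. Let $b$ be a variable-free pattern of sort $s$.

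Represent the control states by new defined symbols on $s$, and the registers by new attributes $\bar\rho$. Add $p_0(b)\Leftarrow\top$ for the initial state. For a transition from $p$ to $p'$, add
$$p'(\Lambda[y,x])\Leftarrow p(y)\wedge d(x)\wedge\eta(\bar\rho(y),\bar\rho,x),$$
omitting $d(x)$ if nothing is fetched. Add to the goal that a new parameter satisfies the accepting state.

A derivation of this atom is an accepting computation, whose steps correspond to distinct subterms. Conversely, a computation determines a strictly increasing sequence of values $b,\Lambda[b,t_1],\dots$. These values are distinct, so $\bar\rho$ can be given the successive register contents on them. ∎

**Lemma 5.** *Suppose that a system and a relation $\lessdot$ on tuples, which a reader can test, satisfy the following conditions.*

1. *In every model, $\lessdot$ is an injective partial function whose range omits a tuple of constants $\bar c_0$.*
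2. *For every $n$, there is a model in which $\lessdot$ can be iterated $n$ times from $\bar c_0$.*

*Then satisfiability is $\Sigma^0_1$-hard and $(\Sigma,T)$ is not reducible.*

*Proof.* By condition 1, the iterates $\bar c_0=\bar a_0\lessdot\bar a_1\lessdot\cdots$ are distinct, and $\bar a_i$ is the only predecessor of $\bar a_{i+1}$. A reader can simulate a two-counter machine by representing $i$ as $\bar a_i$. It increments and decrements by guessing a tuple and testing $\lessdot$. It tests for zero by comparing with $\bar c_0$.

The simulation may block, but it never makes a wrong step. By condition 2, every halting computation can be simulated in some model. Lemmas 3 and 4 thus reduce the halting problem, which is $\Sigma^0_1$-complete [13], to satisfiability.

If $(\Sigma,T)$ were reducible, Lemma 4 would give a computable bound on the length of halting computations. This is impossible. ∎

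### Main proof

**Unbounded diameter.** A recursive position gives a pattern $C[x]$ whose only variable has the same sort as the pattern. Let $b$ be a variable-free pattern of that sort. Let $\theta$ witness that the diameter is unbounded, and consider
$$d(b)\Leftarrow\bar\delta=\bar c_1,\qquad\quad d(C[x])\Leftarrow d(x)\wedge\theta(\bar\delta(x),\bar\delta,\bar c_3),$$
with goal $d(A)\wedge\bar\delta(A)=\bar c_2$.

This system has a model over $(M,\bar c)$ iff the $\theta$-graph given by $\bar c_3$ has a path from $\bar c_1$ to $\bar c_2$. A model of size $n$ gives such a path of length at most $n$. So no single $n$ works for all $(M,\bar c)$.

**Nested signatures and the SOP.** Choose $C[x]$ and $b$ as above, on a lower sort. Let $\theta$ witness the SOP, and write $\bar x\prec\bar y$ for $\theta(\bar x,\bar y,\bar c_1)$. The goal is the base formula stating that $\prec$ is a strict partial order. Using tuples of attributes $\mathit{lo}$ and $\mathit{hi}$, take
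$$E(b)\Leftarrow \mathit{lo}=\bar c_0\wedge \mathit{lo}\prec \mathit{hi},$$
$$E(C[x])\Leftarrow E(x)\wedge \mathit{lo}=\mathit{hi}(x)\wedge \mathit{lo}\prec \mathit{hi}.$$
Let $\lessdot$ consist of the pairs $(\mathit{lo}(t),\mathit{hi}(t))$ with $E(t)$. A reader tests it with one fetch.

The values satisfying $E$ form an initial segment of $b,C[b],C[C[b]],\dots$. Their pairs are the consecutive pairs of a strictly increasing sequence that starts at $\bar c_0$. This gives condition 1 of Lemma 5. An infinite chain gives condition 2.

**Wild signatures with an element in a lower sort.** There is a pattern $\pi[z]$ of a lower sort whose only variable has sort $\mathtt{elem}$. Take the clause $B(\pi[z])\Leftarrow \mathit{key}=z$. Put $a\lessdot a'$ iff $a'\ne c$ and there are values $t,t'$ satisfying $B$ with
$$\mathit{key}(t)=\mathit{prev}(t')=a,\qquad \mathit{next}(t)=\mathit{key}(t')=a'.$$
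A reader tests this with two fetches. A value satisfying $B$ is determined by its key, which gives condition 1. For condition 2, interpret the three attributes along any sequence of distinct elements starting at $c$ in an infinite model.

**Wild signatures with two recursive positions.** There are a lower sort $s$ and a pattern $P[x,y]$ of sort $s$ with exactly two variables, both of sort $s$. Let $b$ be a variable-free pattern of sort $s$.

We build the relation $\lessdot$ one pair at a time. A candidate for the next element is carried back along the pairs already built, and is compared with each earlier element. It becomes available only when it reaches $c$. With three attributes $\mathit{lo},\mathit{hi},\mathit{cur}$, take:
$$\begin{aligned}
V(b)&\Leftarrow \mathit{lo}=\mathit{cur}=c\ \wedge\ \mathit{hi}\ne \mathit{cur},\\[2pt]
V(P[x,b])&\Leftarrow V(x)\wedge \mathit{cur}(x)=c\ \wedge\ \mathit{lo}=\mathit{cur}=\mathit{hi}(x)\ \wedge\ \mathit{hi}\neq \mathit{cur},\\[2pt]
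V(P[x,y])&\Leftarrow V(x)\wedge V(y)\wedge \mathit{cur}(y)=c\wedge \mathit{hi}(y)=\mathit{cur}(x)\\
&\qquad\wedge\ \mathit{lo}=\mathit{lo}(x)\wedge \mathit{hi}=\mathit{hi}(x)\wedge \mathit{cur}=\mathit{lo}(y)\wedge \mathit{hi}\ne \mathit{cur}.
\end{aligned}$$
Let $\lessdot$ consist of the pairs $(\mathit{lo}(t),\mathit{hi}(t))$ such that $V(t)$ holds and $\mathit{cur}(t)=c$. Define values $t_{n,j}$, for $0\le j\le n$, by
$$t_{0,0}=b,\qquad t_{n+1,n+1}=P[t_{n,0},b],\qquad t_{n,j-1}=P[t_{n,j},t_{j-1,0}]\quad(1\le j\le n).$$
In a given interpretation, put $a_0=c$ and $a_{n+1}=\mathit{hi}(t_{n,n})$.

*Claim. If $V(t)$ holds, then $t=t_{n,j}$ for some $n,j$ such that:*

- *$(\mathit{lo},\mathit{hi},\mathit{cur})(t)=(a_n,a_{n+1},a_j)$;*
- *$a_0,\dots,a_n$ are distinct;*
- *$a_{n+1}\notin\{a_j,\dots,a_n\}$.*

For such a value, $\mathit{cur}(t)=c$ iff $j=0$, and in that case $a_0,\dots,a_{n+1}$ are all distinct.

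We prove the claim by induction on $t$, according to the clause that applies. The first clause gives $t_{0,0}$. In the second, the induction hypothesis gives $x=t_{n,0}$. Hence $t=t_{n+1,n+1}$, which has the stated properties.

In the third clause, the induction hypothesis gives $x=t_{n,j}$ and $y=t_{m,0}$, and the constraint gives $a_{m+1}=a_j$. The elements $a_0,\dots,a_{\max(n,m+1)}$ are distinct, by the hypothesis on $x$ or on $y$. So $j=m+1$ and $t=t_{n,j-1}$. Its attributes are $(a_n,a_{n+1},a_{j-1})$, and the last conjunct gives $a_{n+1}\neq a_{j-1}$. This proves the claim.

By the claim, $\lessdot$ consists of pairs $(a_n,a_{n+1})$ for which $a_0,\dots,a_{n+1}$ are distinct. This gives condition 1.

For condition 2, observe that each value in the sequence $t_{0,0},t_{1,1},t_{1,0},t_{2,2},t_{2,1},\dots$ is a proper subterm of the next. These values are therefore distinct. In an infinite model, choose distinct elements $a_0=c,a_1,\dots$ and give $t_{n,j}$ the attributes $(a_n,a_{n+1},a_j)$. Then every $t_{n,j}$ satisfies $V$.

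Lemma 5 thus applies in each of the last three cases. In the two wild cases, all the base formulae used are equations. ∎

## Appendix D. Proof of Theorem 3

Let $\exp_0(n)=n$ and $\exp_{i+1}(n)=2^{\exp_i(n)}$. In $\mathrm{List}_k$ the lower sorts are $s_0,\dots,s_{k-1}$, and a reader can fetch values of all of them.

Given $n$, we use tuples of length $n+1$ and two constants $c_0,c_1$, which the goal declares distinct. Tuples over these constants denote binary numbers. Let $\alpha$ denote $0$ and let $\zeta$ denote $2^n$.

In an interpretation, a defined symbol $E$ with attribute tuples $\mathit{lo},\mathit{hi}$ is a *ruler of length $N$* if the following holds. Exactly $N$ values $t_0,\dots,t_{N-1}$ satisfy $E$, and there are distinct tuples $a_0=\alpha,a_1,\dots,a_N=\zeta$ with $(\mathit{lo},\mathit{hi})(t_j)=(a_j,a_{j+1})$.

**Lemma 6.** *Let $T$ have an infinite model and let $i<k$. One can construct, in time polynomial in $n$, a system that is satisfiable over every infinite model of $T$, and in all of whose models a given symbol on $s_i$ is a ruler of length $\exp_{i+1}(n)$.*

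*Proof.* For $i=0$, let $\mathrm{inc}$ be a constraint of polynomial size that expresses the successor relation on binary numbers. Take
$$E(0)\Leftarrow \mathit{lo}=\alpha\wedge\mathrm{inc}(\mathit{lo},\mathit{hi}),$$
$$E(\mathrm{succ}(x))\Leftarrow E(x)\wedge \mathit{lo}=\mathit{hi}(x)\wedge \mathit{lo}\ne\zeta\wedge\mathrm{inc}(\mathit{lo},\mathit{hi}),$$
and add $E(A)\wedge \mathit{hi}(A)=\zeta$ to the goal.

Now let $E$ be a ruler of length $N$ on $s_i$, with $i+1<k$. Fix two distinct variable-free patterns $o_0,o_1$ of sort $s_i$. A bit string $w$ of length at most $N$ is coded by a value $[w]$ of sort $s_{i+1}$:
$$[\varepsilon]=\mathrm{nil},\qquad [w\xi]=\mathrm{cons}(o_\xi,\mathrm{cons}(t_{|w|},[w]))\quad(\xi\in\{0,1\}).$$
With new attributes, add the clauses
$$\begin{aligned}
B(\mathrm{nil})&\Leftarrow \mathit{pos}=\mathit{lo}'=\alpha\wedge \mathit{hi}'=\zeta,\\
B(\mathrm{cons}(o_\xi,\mathrm{cons}(x,y)))&\Leftarrow E(x)\wedge B(y)\wedge \mathit{lo}(x)=\mathit{pos}(y)\\
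&\qquad\wedge\ \mathit{pos}=\mathit{hi}(x)\wedge \mathit{up}=\mathit{lo}'(y)\wedge \mathit{bit}=c_\xi.
\end{aligned}$$
By induction, every value satisfying $B$ is some $[w]$, and has $\mathit{pos}=a_{|w|}$.

Call level $j$ *good* if all $[w]$ with $|w|=j$ satisfy $B$, and their pairs $(\mathit{lo}',\mathit{hi}')$, in lexicographic order of $w$, are the consecutive edges of a simple path from $\alpha$ to $\zeta$. We describe a reader that accepts iff all levels $0,\dots,N$ are good.

The reader first fetches a value satisfying $B$ with $\mathit{pos}=\alpha$, which checks level $0$. It then moves along the ruler, holding $a_j$ and $a_{j+1}$. Suppose that level $j<N$ is good. A string $w$ of length $j$ is then uniquely represented by $\mathit{lo}'([w])$, and the reader can perform two operations.

- It can enumerate these representations in order. It starts with $\alpha$, and obtains the next one by fetching $[w]$, identified by $\mathit{pos}=a_j$ and its attribute $\mathit{lo}'$, and reading $\mathit{hi}'$. It stops at $\zeta$.
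- Given $(\mathit{lo}'([w]),\xi)$, it can fetch $[w\xi]$. This is the only value that can satisfy $B$ with $\mathit{pos}=a_{j+1}$, $\mathit{up}=\mathit{lo}'([w])$ and $\mathit{bit}=c_\xi$. The reader blocks if $[w\xi]$ does not satisfy $B$.

The reader can therefore run two nested loops over the strings of length $j+1$. It checks that their pairs form a path from $\alpha$ to $\zeta$, and that their attributes $\mathit{lo}'$ are pairwise distinct and different from $\zeta$. This succeeds iff level $j+1$ is good. The reader has a constant number of states and of register tuples.

Add this reader by Lemma 4. Define $E'$ by the clauses for $B$ on nonempty lists, with $E'$ in the head and the extra conjunct $\mathit{pos}=\zeta$. In every model level $N$ is good, so $E'$, with $\mathit{lo}'$ and $\mathit{hi}'$, is a ruler of length $2^N$.

Finally, the values $[w]$ are distinct. Over an infinite model, their attributes can thus be chosen so that every level is good. ∎

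### Main proof

**Lower bound.** Fix a nondeterministic one-tape machine that runs in $k$-fold exponential time. Given an input, choose $n$ polynomial in its length such that, if the input is accepted, an accepting sequence of configurations can be written with at most $\exp_k(n)$ symbols.

Take a ruler of this length on $s_{k-1}$, by Lemma 6. New predicates on its values encode an arbitrary string of length $\exp_k(n)$. By keeping two positions in its registers, a reader can simulate a two-head finite automaton on that string. With polynomially many states, such an automaton can check that the string begins with an accepting computation on the given input: it checks the first configuration, and then compares consecutive configurations using its two heads. Lemmas 3 and 4 complete a polynomial-time reduction to satisfiability.

**Upper bound.** Let $M$ be an infinite set and let $n$ be the length of the schema. We evaluate the bounds of Appendix B.

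Let $P$ consist of the constants and of the elements that occur in the labels of the current set $F$. Then $|P|\le n+n|F|$. By induction on the construction, the set $W$ and the next transition graph are invariant under the permutations of $M$ that fix $P$ pointwise. This group has at most
$$\Omega=2^{O(n)}(|P|+2n)^{2n}$$
orbits on pairs of labels. Distance is invariant, so we may take $D=\Omega$.

We may also take $H=\Omega$. Two labels in one orbit can be written $q$ and $gq$, where $g$ moves finitely many elements and hence has finite order. A path from $q$ to $gq$, followed by its images under the powers of $g$, returns to $q$. So a path cannot meet one orbit in two different components.

On $s_0$ each node has at most one successor, so the number of entries satisfies $e\le H\le\exp_1(n^{O(1)})$. Suppose that $|F|\le\exp_i(n^{O(1)})$ before $s_i$ is treated, where $1\le i<k$. Then $b\le|F|+1$ and $D,H\le\exp_i(n^{O(1)})$. Hence
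$$|F'|\le2e\le2(b+1)^H\le\exp_{i+1}(n^{O(1)}).$$
Thus all the numbers $e$ and $D$ of the construction, including the diameter bound for the upper part, are at most $\exp_k(n^{O(1)})$. Since $k$ is fixed, (1) gives $\beta(m)\le(m+1)\exp_k(n^{O(1)})$. By (2), a satisfiable schema has an accepting run with at most $\exp_k(n^{O(1)})$ nodes.

It remains to guess such a run, with elements represented by integers, and to check it. Formulae of pure equality can be evaluated in polynomial space, hence in exponential time. The whole check takes time $\exp_k(n^{O(1)})$. ∎
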